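# How Many Data Splittings Can Cross-Validation Afford When Choosing between AIC and BIC?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation (CV) with a dominating validation part can choose consistently between AIC and BIC in trigonometric series regression. For CV that averages the validation errors, Zhang and Yang (2015) proved this with a bounded number of data splittings and conjectured that the bound is unnecessary. We prove the conjecture and determine how far it extends. We keep their setting: uniform design, known error variance, projection estimators, and AIC better than BIC when the truth is infinite-dimensional. For errors that are independent of the design and have a moment of order above two, averaging is consistent for all admissible regression functions and splitting schemes if and only if $P(|\varepsilon|>x)=o(x^{-4}\log x)$. For power-law tails and polynomially decaying approximation errors, we find when, and at what number of random splittings, averaging switches from the right criterion to the wrong one. Finally, if the models are fitted by least squares up to the saturated order, the conjecture fails even for Gaussian errors when all splittings are used and their ratio diverges slowly.

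**Key words:** Cross-validation, number of data splittings, averaging and voting, information criterion, heavy tails, selection consistency

## 1 Introduction

A user of cross-validation must decide how to split the data and how many times to do so. The first decision has a well-developed theory. The second is usually left to the computing budget, since further random splittings keep the mean of the CV error and lower its variance. In this article we ask whether they are really harmless when CV is used to select a model selection procedure.

For choosing among fixed linear models, averaging over many splittings was analyzed by Shao (1993) and Zhang (1993). Celisse (2014) treated projection density estimators, and Arlot and Celisse (2010) give a review. These analyses rely on explicit expressions for the CV error, which are lost once each candidate selects a model of its own. For general procedures, Yang (2007) showed that consistency passes from one splitting to a vote over any number of them, and he expected averaging to behave in the same way.

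Zhang and Yang (2015), henceforth ZY, applied CV to the choice between AIC and BIC. With four error moments, their Theorem 1 shows that CV selects BIC in the parametric case and AIC in the nonparametric case. Voting may use any number of splittings there, but averaging, the version in common use, may use only boundedly many. Their Remark 3 conjectures that this restriction can be dropped. The restriction remains in Corollary 1 of Zhang, Ding and Yang (2023). Recent work on comparing procedures by CV has focused on stability conditions (Lei, 2025) or on a fixed number of folds (Xu, Zheng and Yang, 2026).

We show that the conjecture is true, and that it lies close to two boundaries. The first concerns the errors. Their fourth moment may be infinite, but the tail condition $P(|\varepsilon|>x)=o(x^{-4}\log x)$ cannot be weakened. Beyond it, the same data and splitting ratio can give the right answer with few splittings and the wrong answer with many, each with probability tending to one. The second boundary concerns the estimators. With least squares in place of projection, averaging over all splittings can fail under Gaussian errors.

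Two questions suggest themselves. How can a step that only reduces variance destroy consistency? And why should a logarithm appear in a tail condition? We return to both at the end.

Section 2 sets up the problem. Section 3 gives the exact tail condition. Section 4 gives the critical number of splittings and the least squares example. Concluding remarks are in Section 5, and the proofs are in the Appendix.

## 2 Cross-validation between AIC and BIC

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where
$$Y=\mu(X)+\varepsilon,\qquad \mathbb E(\varepsilon|X)=0,\qquad \mathbb E(\varepsilon^2|X)=\sigma^2.$$
Here $X$ is uniform on $[0,1]$ and $\sigma>0$ is known. Let $\varphi_0=1$, $\varphi_{2k-1}(x)=\sqrt2\cos2\pi kx$ and $\varphi_{2k}(x)=\sqrt2\sin2\pi kx$. Write
$$\mu=\sum_{j\ge0}\alpha_j\varphi_j,\qquad \mu_m=\sum_{j\le m}\alpha_j\varphi_j,\qquad E_m=\|\mu-\mu_m\|^2,$$
where $\|\cdot\|$ is the $L_2[0,1]$ norm. We call $\mu$ *parametric* if some $E_m$ is zero and *nonparametric* otherwise.

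From $t$ observations, the projection estimator of order $m\ge1$ is
$$\hat\mu_m=\sum_{j\le m}\hat\alpha_j\varphi_j,\qquad \hat\alpha_j=\frac1t\sum_iY_i\varphi_j(X_i).$$
Let $\hat m_\lambda$ be the smallest minimizer over $m\ge1$ of
$$RSS(m)+\lambda\sigma^2(m+1),\qquad RSS(m)=\sum_i(Y_i-\hat\mu_m(X_i))^2. \tag{1}$$
AIC takes $\lambda=2$ and BIC takes $\lambda=\log t$. Following ZY, AIC receives one extra term when the two orders agree. The squared $L_2$ losses of the two procedures are $L_A$ and $L_B$.

A splitting uses $n_t$ observations to run both procedures and the other $n_v=n-n_t$ to compute their mean squared prediction errors. Throughout,
$$n_t\to\infty,\qquad n_t=o(n_v). \tag{2}$$
Let $\mathcal S$ be a list of $S=S_n$ splittings of these sizes, chosen independently of the data. The rule $CV_a$ selects the procedure with the smaller average error over $\mathcal S$. The rule $CV_v$ selects the one that wins more often. We call $\mathcal S$ *Monte Carlo* if its members are independent and uniformly random, and *exhaustive* if it lists every splitting once.

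- **Condition 0.** $\mathbb E|\varepsilon|^q<\infty$ for some $q>2$.
- **Condition 1.** For some $\Lambda$, $\|\mu\|_\infty\le\Lambda$ and $\sup_m\|\mu-\mu_m\|_\infty\le\Lambda$. Also, $E_m=O(m^{-a})$ for some $a>0$.
- **Condition 2.** If $\mu$ is nonparametric, then $P(L_B\ge cL_A)\to1$ for some $c>1$ as the sample size grows.

These follow from the hypotheses of Theorem 1 of ZY. Their fourth moment bound gives Condition 0. Their boundedness assumptions give the first part of Condition 1. Their differentiability assumption, with the derivative understood to be integrable, gives $E_m=O(1/m)$. Their Assumption 1, that AIC is asymptotically efficient and BIC misses the smallest loss by a constant factor, gives Condition 2.

**DEFINITION 1** *A rule is consistent if, with probability tending to one, it selects BIC when $\mu$ is parametric and AIC when $\mu$ is nonparametric.*

## 3 Unlimited averaging and the tail of the errors

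The decisive condition is
$$P(|\varepsilon|>x)=o(x^{-4}\log x)\qquad\text{as }x\to\infty. \tag{3}$$

**THEOREM 1** *Assume Condition 0.*

*i. Under Conditions 1–2 and (2), $CV_v$ is consistent for every $\mathcal S$. If (3) also holds, $CV_a$ is consistent for every $\mathcal S$.*

*ii. Suppose that $\varepsilon$ is independent of $X$ and (3) fails. Then there is a real analytic nonparametric $\mu$ satisfying Conditions 1–2, and also Assumptions 0–1 of ZY, with the following property. For Monte Carlo splitting with any prescribed $S_n\to\infty$, and also for exhaustive splitting, some sequence $n_t$ satisfying (2) makes $CV_a$ select BIC with probability tending to one.*

**Remarks:**

1. A finite fourth moment implies (3), so part i proves the conjecture of ZY. Their adaptive optimality result, Corollary 3.1, therefore holds for averaging over any number of splittings.
2. Student errors with four degrees of freedom satisfy (3), although their fourth moment is infinite. With fewer than four but more than two degrees of freedom, part ii applies.
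3. When (3) fails, the restriction to bounded $S$ cannot be replaced by any growth bound on $S_n$ alone, however slow.
4. The proof also shows that (3) is not needed in part i if $\min(n,Sn_t)=O(n_t^{q/2})$.

The proof uses the following fact, which limits the scope of Condition 2 and hence of Assumption 1 of ZY.

**PROPOSITION 1** *Assume Conditions 0–1. Let $\mu$ be nonparametric with $\limsup_m m^{-1}\log(1/E_m)=\infty$. Then $L_B/\inf_m\|\hat\mu_m-\mu\|^2\to1$ in probability along a sequence of sample sizes. Consequently, for nonparametric $\mu$, Condition 2 forces $E_m\ge e^{-Cm}$ for some $C$ and all $m\ge1$.*

For example, $\mu(x)=\exp(\cos2\pi x)$ is infinite-dimensional but does not satisfy Condition 2.

## 4 When more splittings reverse the choice

### 4.1 The critical number of splittings

Part ii of Theorem 1 allows a specially chosen function and a slowly growing training size. For power-law tails, failure occurs with ordinary choices of both. Put
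$$N=\min(n,Sn_t),$$
with $N=n$ for exhaustive splitting. This bounds the number of observations ever used for training.

**THEOREM 2** *Assume (2), Condition 1 and $E_m\asymp m^{-2s}$ for some $s>0$. Let $\varepsilon$ be independent of $X$, with $x^pP(|\varepsilon|>x)$ tending to a positive finite limit for some $p>2$. Then $L_B/L_A\to\infty$ in probability, and $CV_v$ is consistent. Moreover, with*
$$p_s=4-\frac2{2s+1},$$
*the following hold.*

*i. If $p\ge p_s$, then $CV_a$ is consistent for every $\mathcal S$.*

*ii. If $p<p_s$ and $\mathcal S$ is Monte Carlo or exhaustive, then $CV_a$ is consistent if and only if $N/n_t^{p/2}\to0$. If $N/n_t^{p/2}\to\infty$, it selects BIC with probability tending to one.*

**Remarks:**

1. Take Student errors with three degrees of freedom, $s=1$ and $n_t=\lfloor\sqrt n\rfloor$. With probability tending to one, Monte Carlo averaging selects AIC if $S=o(n^{1/4})$ and BIC if $S/n^{1/4}\to\infty$. The extra splittings raise the loss of the final estimator by a factor that diverges in probability.
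2. When $p<p_s$, the proof gives $\mathbb EL_B/\mathbb EL_A\to0$. Loss and risk thus rank AIC and BIC in opposite orders, each by a diverging factor.

### 4.2 Least squares with Gaussian errors

AIC and BIC are more often applied to least squares fits. In this subsection only, $\hat\mu_m$ is the least squares estimator and (1) is minimized over all estimable orders $1\le m\le t-1$. No extra term is added at ties.

**THEOREM 3** *Let $\varepsilon$ be Gaussian and independent of $X$. Suppose that $n/n_t\to\infty$ and $\log n/\log n_t\to1$.*

*i. For every bounded $\mu$, exhaustive $CV_a$ selects BIC with probability tending to one.*

*ii. If Condition 1 holds and $E_m\asymp m^{-2s}$ for some $s>0$, then $L_B/L_A\to\infty$ in probability and $CV_v$ selects AIC with probability tending to one.*

The theorem covers the ratio $n_v/n_t=\log\log n$ mentioned by ZY. It is well known that untruncated least squares can be unstable under random design (Györfi et al., 2002; Cohen, Davenport and Leviatan, 2013). Here the instability affects the two criteria unequally, and it determines the outcome whatever the bounded regression function is.

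## 5 Concluding remarks

### 5.1 How can more splittings hurt?

One splitting, or a vote, compares the procedures on a typical training set. An average over enough splittings also sees the rare ones. In Theorems 1 and 2, the rare training sets contain one error of size about $\sqrt{n_t}$. This can make AIC fit a very large model, while the heavier penalty of BIC resists it. In Theorem 3, they consist of clustered design points with alternating responses.

The logarithm in (3) comes from the penalty of BIC. Errors of size about $\sqrt t$ add roughly $tP(\varepsilon^2>t)$ to the risk of AIC at sample size $t$. By Proposition 1, if BIC is to be worse at all large sample sizes, the losses must be at least of order $(\log t)/t$. Geometrically decaying coefficients attain this order. Equating the two quantities gives the boundary in (3).

### 5.2 Summary and open issues

Under the assumptions of ZY, averaging may use as many splittings as one likes. Outside those assumptions, the number of splittings can be as consequential as the splitting ratio, and voting is the safer way to identify the procedure with the smaller loss.

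All our results assume (2), so they do not speak against half-half splitting. They also use the known variance in (1), and the thresholds may differ if the variance is re-estimated in each training set. Theorem 3 uses nearly saturated models, and we do not know the largest cap on the order that restores consistency.

## Appendix: Proofs

We rescale so that $\sigma=1$, and write $t$ for the training size, which is taken large. Averages over the training and validation parts are $P_t$ and $P_v$, and "avg" is the average over $\mathcal S$. The Euclidean norm is $|\cdot|$. Inside it, or in an inner product, a function stands for its vector of values at the training points. Constants $c,C$ may change from line to line. In Lemmas 1 and 4 they depend only on $\Lambda$ and the error law.

**Preliminaries.** Let $\mathcal F_m$ be the span of $\varphi_0,\dots,\varphi_m$. Put $V_m=\|\hat\mu_m-\mu_m\|^2$ and $L_m=E_m+V_m$. Then $V_m$ increases with $m$, and $\hat m_2\ge\hat m_{\log t}$. Since $m\le\sum_{j\le m}\varphi_j^2\le m+2\le3m$,
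$$\|f-\mu\|_\infty^2\le6m\|f-\mu_m\|^2+2\Lambda^2\qquad(f\in\mathcal F_m). \tag{4}$$

The fitted values are $K_mY$, where $(K_m)_{il}=t^{-1}\sum_{j\le m}\varphi_j(X_i)\varphi_j(X_l)$. As $K_1$ is positive semidefinite with trace at most 3, we have $RSS(\hat m_\lambda)\le RSS(1)\le4|Y|^2$. Hence $t\|\hat\mu_m\|^2=Y^TK_mY\le3|Y|^2$ at $m=\hat m_\lambda$. Also $\hat\alpha_j^2\le2P_tY^2$, which handles the extra term at ties. Thus, for $\lambda\ge2$,
$$\hat m_\lambda\le1+2|Y|^2,\qquad L_A+L_B\le C(1+P_t\varepsilon^2). \tag{5}$$

Let $f\in\mathcal F_m$ be a fit, with error $e=f-\mu$ and loss $L=\|e\|^2$. Its validation error is $P_v\varepsilon^2+P_ve^2-2P_v\varepsilon e$. Given the training data, $P_ve^2$ has mean $L$, and by (4) the conditional expectations satisfy
$$\mathbb E|P_ve^2-L|\le\{(6mL+2\Lambda^2)L/n_v\}^{1/2},\qquad \mathbb E|P_v\varepsilon e|\le(L/n_v)^{1/2}. \tag{6}$$

We use three published inequalities.

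- A U-statistic with symmetric kernel $\psi$ of order $t$ has variance at most $(t/n)\operatorname{Var}\psi$ (Hoeffding, 1948). Hence, for Monte Carlo splitting,
$$\operatorname{Var}(\operatorname{avg}\psi)\le(t/n+1/S)\operatorname{Var}\psi. \tag{7}$$
For exhaustive splitting the term $1/S$ is absent.
- Let $\xi_i$ be independent centered random vectors with $|\xi_i|\le b$ and $\sum\mathbb E|\xi_i|^2\le d$. Suppose $\sum\mathbb E(w\cdot\xi_i)^2\le v$ for all unit vectors $w$. By Klein and Rio (2005, Theorem 1.1), for $y>0$,
$$P\Big(\Big|\sum\xi_i\Big|\ge\sqrt d+y\Big)\le\exp\Big\{-\frac{y^2}{2v+4b\sqrt d+3by}\Big\}. \tag{8}$$
- By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), the Gram matrix $(P_t\varphi_j\varphi_l)_{j,l\le m}$ has all its eigenvalues in $[1/2,3/2]$, except with probability at most $2(m+1)e^{-t/(30m)}$.

Concentration arguments for model selection under moment conditions go back at least to Baraud (2000). The first lemma makes the effect of the heavy tail explicit through
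$$H=\max_{i\le t}\varepsilon_i^2/t.$$
Note that $\mathbb EH\to0$.

**LEMMA 1** *Assume Conditions 0–1, and let $1\le m_0\le t^{1-\kappa}$ for a fixed $\kappa>0$. There are a constant $c_0>0$, an event $\Omega$ and a variable $W\ge0$ with*
$$\mathbb E\{(1+P_t\varepsilon^2)1_{\Omega^c}\}\le t^{-2},\qquad \mathbb EW^2\le C(m_0+tE_{m_0})^2,$$
*such that $P_t\varepsilon^2\le C(1+H)$ on $\Omega$. Put $\bar W=C(W+m_0H)$. For $2\le\lambda\le\log t$ and $\hat m=\hat m_\lambda$, the following hold on $\Omega$.*

*(a) If $\hat m<m_0$, then $tL_{\hat m}\le\bar W+4\lambda(m_0-\hat m)$.*

*(b) If $H\le c_0\lambda$, then $\lambda(\hat m-m_0)\le\bar W$ and $t\max(L_{\hat m},L_{\hat m+1})\le\bar W+4\lambda(m_0-\hat m)_+$.*

**Proof.** *Truncation.* Fix $\beta\in(1/q,1/2)$. Put $\tau=t^\beta$ and $\omega(x)=\mathbb E(\varepsilon1_{\{|\varepsilon|>\tau\}}|X=x)$, so that $|\omega|\le1/\tau$ and $\sqrt t\,\mathbb E|\omega(X)|\to0$. Define
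$$\varepsilon_i'=\varepsilon_i1_{\{|\varepsilon_i|\le\tau\}}+\omega(X_i),\qquad U=t^{-1/2}\sum_i|\varepsilon_i-\varepsilon_i'|.$$
Given $X_i$, the variable $\varepsilon_i'$ is centered, is bounded by $2\tau$ and has variance at most 1.

Let $\Omega$ be the event that:

- at most $k$ errors exceed $\tau$ in absolute value;
- $P_t\varepsilon^21_{\{|\varepsilon|\le\tau\}}\le2$;
- $\sqrt t\,P_t|\omega|\le\sqrt t\,\mathbb E|\omega(X)|+\tau^{-1/2}$;
- the Gram matrix of order $m_0$ has its eigenvalues in $[1/2,3/2]$.

The first requirement fails with probability at most $(Ct^{1-\beta q})^k$. By the Bernstein, Hoeffding and matrix Chernoff bounds, the others fail with probability smaller than any power of $t$. For a large constant $k$, Hölder's inequality gives the stated bound on $\Omega^c$. On $\Omega$ we have $P_t\varepsilon^2\le2+kH$ and $U\le k\sqrt H+o(1)$.

*Concentration.* Put $\nu_0=\Lambda^2+1$, $\delta=1/(40\nu_0)$ and $R_m=K_m(K_m+\delta I)^{-1}$. Then $0\preceq R_m\preceq I$, $\operatorname{tr}R_m\le m+1$ and $(R_m)_{ii}\le3m/(\delta t)$. Let $V_m'$ be $V_m$ computed with the errors $\varepsilon'$. Let $W_0$ be the least nonnegative number such that, for all $m\le t^2$,
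$$|R_m^{1/2}\varepsilon'|^2\le\tfrac54(m+1)+W_0,\qquad tV_m'\le\tfrac54\nu_0(m+1)+W_0.$$

Apply (8) to the first quantity conditionally on the design, with $v=1$ and $d=m+1$. Apply it to the second unconditionally, with $v=\nu_0$ and $d=\nu_0(m+1)$. In both cases $b\le C\tau\sqrt{m/t}$. Therefore
$$P(W_0>x)\le2\sum_{m\le t^2}\exp\{-c\min(m+x,\sqrt t/\tau)\}.$$
Since $W_0$ is bounded by a power of $t$, this gives $\mathbb EW_0^2\le C$.

Put $h=\mu-\mu_{m_0}$, $Z=\varepsilon+h$ and $W=W_0+|h|^2+m_0+tE_{m_0}$. The bound on $\mathbb EW^2$ follows from $\|h\|_\infty\le\Lambda$. Replacing $\varepsilon'$ by $\varepsilon$ changes $\sqrt{tV_m'}$ by at most $\sqrt{3m}\,U$, and changes $|R_m^{1/2}\varepsilon'|$ by at most $\sqrt{3m/\delta}\,U$. So, for $m\le t^2$,
$$tV_m\le5\nu_0m+C(W+mU^2),\qquad Z^TR_mZ\le\tfrac32m+C(W+mU^2). \tag{9}$$
The second bound uses $(x+y)^2\le\frac65x^2+6y^2$.

*Comparison of orders.* Work on $\Omega$, and write $W^*=W+m_0H$ and $f=\hat\mu_m-\mu_{m_0}$. Then $RSS(m)=|Z-f|^2$.

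First let $m\le m_0$, and let $\Pi$ be the empirical projection onto $\mathcal F_{m_0}$. The Gram bound gives $\Pi\preceq2R_{m_0}$, so $|\Pi Z|^2\le CW^*$. Since $|2Z\cdot f|\le\frac12|f|^2+2|\Pi Z|^2$,
$$\tfrac14t\|f\|^2-CW^*\le RSS(m)-|Z|^2\le\tfrac94t\|f\|^2+CW^*. \tag{10}$$
By (9), $RSS(m_0)\le|Z|^2+CW^*$. Now (a) follows from $L_m=\|f\|^2+E_{m_0}$ and $RSS(\hat m)\le RSS(m_0)+\lambda(m_0-\hat m)$.

Next let $m_0\le m\le t^2$. Maximizing a quadratic over $\mathcal F_m$ gives
$$2Z\cdot f-|f|^2-\delta t\|f\|^2\le Z^TR_mZ.$$
Since $\|f\|^2\le2V_m+2E_{m_0}$, (9) yields
$$|Z|^2-RSS(m)\le\tfrac74m+C(W+mU^2).$$
Choose $c_0$ so that $H\le c_0\lambda$ implies $CU^2\le\lambda/16$ in this display. In that case $\hat m+1\le t^2$ by (5). If $\hat m\ge m_0$, then
$$\lambda(\hat m-m_0)\le RSS(m_0)-RSS(\hat m)\le\tfrac{15}{16}\lambda(\hat m-m_0)+CW^*.$$
This proves the first claim of (b), and then (9) gives $tV_{\hat m+1}\le CW^*$. Finally, $tE_{\hat m}$ is at most $W$ if $\hat m\ge m_0$ and is bounded by (a) otherwise. ∎

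Define
$$r_\lambda=\min_m(tE_m+\lambda m),\qquad T(x)=\mathbb E(\varepsilon^21_{\{\varepsilon^2>x\}}).$$
By Condition 1, the minimizer is an admissible $m_0$. Let $(L,\lambda)$ be $(L_A,2)$ or $(L_B,\log t)$. Lemma 1, (5) and the bound $\mathbb E(H1_{\{H>x\}})\le T(tx)$ give
$$\mathbb E\{(tL)^21_{\Omega\cap\{H\le c_0\lambda\}}\}\le Cr_\lambda^2,\qquad \mathbb E\{(1+L)1_{\Omega^c}\}\le Ct^{-2}, \tag{11}$$
$$\mathbb E\{(1+L)1_{\{H>c_0\lambda\}}\}\le CT(c_0\lambda t)+Ct^{-2}, \tag{12}$$
$$\hat m_\lambda=O_p(r_\lambda/\lambda). \tag{13}$$
In particular, $tL1_{\{H\le c_0\lambda\}}/r_\lambda$ is uniformly integrable.

**LEMMA 2** *Let $G$ be a function of $(X,Y)$ with $\mathbb E(G^2|X)$ bounded. As $m,t\to\infty$,*
$$\frac tm\sum_{j\le m}\{P_tG\varphi_j-\mathbb EG\varphi_j(X)\}^2\to\mathbb EG^2\quad\text{in probability}.$$
*In particular, $tV_m/m\to\nu:=\mathbb EY^2\ge1$.*

**Proof.** The left side is $|\sum_i\zeta_i|^2/(tm)$, where $\zeta_i$ is the vector $(G_i\varphi_j(X_i))_{j\le m}$ minus its mean. We have $|\zeta_i|^2=mG_i^2+O(G_i^2+\sqrt m|G_i|+1)$, so the diagonal terms give the limit. The covariance matrix of $\zeta_i$ has bounded operator norm, so the off-diagonal part is centered with variance $O(1/m)$. ∎

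**Proof of Proposition 1:**

Put $\ell_m=\log(1/E_m)$. Let $m\to\infty$ through indices at which $x=\ell_m/m$ reaches a new maximum. Then $x\to\infty$, and $E_k\ge e^{(m-k)x}E_m$ for $1\le k<m$. Take $t=\lceil\ell_me^{-x/2}/E_m\rceil$. Then
$$\lambda=\log t\sim mx,\qquad tE_m=o(m),\qquad tE_k\ge5\lambda(m-k)\quad(1\le k<m).$$

Apply Lemma 1 with $m_0=m$. Here $\bar W=O_p(m)=o_p(\lambda)$. With probability tending to one, (b) excludes $\hat m_\lambda>m$ and (a) excludes $\hat m_\lambda<m$.

By Lemma 2, $tL_m\sim tV_m\sim\nu m$ in probability. For $k>m$ we have $L_k\ge V_m$, and for $k<m$ we have $tL_k\ge5\lambda$, which is of larger order than $m$. Hence $L_B/\inf_kL_k\to1$. Since $L_A\ge\inf_kL_k$, Condition 2 fails. ∎

**LEMMA 3** *Assume Conditions 0–1 and (2). Label the two procedures 1 and 2, with losses $L_{(1)}$ and $L_{(2)}$, and let $\rho=\rho_t\ge1/t$. Let $F$ be an event of the training data that holds simultaneously for all splittings in $\mathcal S$ with probability tending to one. Suppose that*

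*(i) $L_{(1)}1_F/\rho$ is uniformly integrable;*

*(ii) $\mathbb E(L_{(2)}^{1/2}1_F)=O(\sqrt t\,\rho)$;*

*(iii) for each $\eta>0$ there is $c>0$ such that $P(L_{(2)}-L_{(1)}\ge c\rho)\ge1-\eta$ for large $t$.*

*Then $CV_a$ selects procedure 1 with probability tending to one.*

**Proof.** Let $e_1,e_2$ be the errors of the two fits. Every splitting has the same marginal law. By (6), (i) and (ii),
$$\mathbb E\{|P_v\varepsilon(e_1-e_2)|1_F\}=O(\rho\sqrt{t/n_v})=o(\rho).$$
So it suffices to study the average of $D=(P_ve_2^2-P_ve_1^2)1_F/\rho$.

Both selected orders are $O_p(t)$, so (6) gives $P_ve_j^2=L_{(j)}+o_p(L_{(j)}+\rho)$. With (i) and (iii), for each $\eta$ there is $c>0$ such that $P(D<c)\le2\eta$ for large $n$. In particular $P(D<0)\to0$.

Put $G=P_ve_1^21_F/\rho$ and $G_0=L_{(1)}1_F/\rho$. The variable $(G_0-G)_+$ tends to zero in probability and is at most $G_0$, so its mean tends to zero. Since $\mathbb EG=\mathbb EG_0$, we get $\mathbb E|G-G_0|\to0$. Hence $\mathbb ED_-\le\mathbb E(G1_{\{D<0\}})\to0$.

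By Markov's inequality, at least half of the splittings have $D\ge c$, except with probability at most $4\eta$. In that case $\operatorname{avg}D\ge c/2-\operatorname{avg}D_-=c/2-o_p(1)$. ∎

**Proof of Theorem 1, part i:**

We verify (i)–(iii) of Lemma 3 for $F=\{H\le2c_0\}$. Under (3) we also verify them when $F$ is the whole sample space, using that (3) gives $T(x)=o(x^{-1}\log x)$.

*Nonparametric $\mu$.* Procedure 1 is AIC and $\rho=r_2/t$. Proposition 1 gives
$$r_2\ge\min_m(te^{-Cm}+2m)\ge c\log t.$$
Requirement (i) follows from (11). For the whole space, add (12) and $tT(2c_0t)=o(\log t)=o(r_2)$.

Similarly, $\mathbb E(L_B1_F)=O(r_{\log t}/t)$. Since $r_{\log t}\le r_2\log t=O(r_2^2)$, this proves (ii).

For $m<r_2/4$ we have $tE_m\ge r_2/2$. For the other $m$ we have $L_m\ge V_{\lceil r_2/4\rceil}$. By Lemma 2, $\inf_mL_m\ge\rho/5$ with probability tending to one. Condition 2 now gives (iii).

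*Parametric $\mu$.* Procedure 1 is BIC and $\rho=1/t$. Let $m_0\ge1$ be the least order with $E_{m_0}=0$, and let $\lambda=\log t$. For $m<m_0$ we have $tL_m\ge ct\ge8\lambda m_0$. So Lemma 1(b) gives $tL_B\le2\bar W$ on $\Omega\cap\{H\le c_0\lambda\}$, and $\bar W$ is uniformly integrable. Under (3), $tT(c_0t\log t)\to0$. With (11) and (12), this proves (i).

Since $r_2=O(1)$, (11) gives (ii). For the whole space, use also $\sqrt{L_A}\le1+L_A$ in (12).

As $\bar W=O_p(1)$, Lemma 1 shows that BIC selects $m_0$ with probability tending to one. AIC then has order at least $m_0+1$, so $L_A-L_B\ge\hat\alpha_{m_0+1}^2$. The variable $\sqrt t\,\hat\alpha_{m_0+1}$ has a nondegenerate normal limit, which gives (iii), as in ZY.

Taking $F$ to be the whole space proves the claim for $CV_a$. The event $\{H\le2c_0\}$ fails for some splitting with probability at most $\min(n,St)P(\varepsilon^2>2c_0t)$. This gives Remark 4, and in particular consistency for one splitting without (3). The expected fraction of wrong votes therefore tends to zero, so $CV_v$ is consistent, as in Yang (2007). ∎

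The next lemma shows what one large error does to AIC.

**LEMMA 4** *Assume Condition 1, and let $\varepsilon$ be independent of $X$. There are $\gamma,c_1>0$ such that the event*
$$\Psi=\{H\le5\gamma,\ P_t\varepsilon^2\le6\gamma,\ L_A\ge c_1\}$$
*satisfies $P(\Psi)\ge\frac1{20}\,tP(\gamma t<\varepsilon^2\le5\gamma t)$.*

**Proof.** Let $m=\lfloor t/2\rfloor$ and $K=K_m$. Let $u_i$ be the $i$th coordinate vector and $Y^{(i)}=Y-\varepsilon_iu_i$. Then
$$\mathbb E|(I-K)u_i|^2=\mathbb E(1-K_{ii})^2+(t-1)(m+1)/t^2\to3/4.$$
Given $X_l$, the sum $\sum_{j\ne l}K_{lj}Y_j^{(i)}$ has mean $(1-1/t)\mu_m(X_l)$ and bounded variance. Hence $\mathbb E|(I-K)Y^{(i)}|^2\le Ct$.

By Markov's inequality, for a large constant $C_1$, the event
$$\mathcal G_i=\Big\{|(I-K)u_i|\le0.9,\quad |(I-K)Y^{(i)}|\le C_1\sqrt t,\quad \sum_{j\ne i}\varepsilon_j^2\le C_1^2t\Big\}$$
has probability at least $1/20$. It is independent of $\varepsilon_i$.

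Take $\sqrt\gamma=20(C_1+1)$. The events $\mathcal G_i\cap\{\gamma t<\varepsilon_i^2\le5\gamma t\}$ are disjoint, and on the $i$th of them
$$\sqrt{RSS(\hat m_2)}\le\sqrt{RSS(m)+t}\le0.9|\varepsilon_i|+(C_1+1)\sqrt t\le0.95|\varepsilon_i|.$$
The $i$th residual is no larger, so $|\hat\mu_{\hat m_2}(X_i)-\mu(X_i)|\ge|\varepsilon_i|/20\ge\sqrt t$. By (5), $\hat m_2\le Ct$. Now (4) gives $L_A\ge V_{\hat m_2}\ge c_1$. The other two requirements of $\Psi$ also hold on this event. ∎

**Proof of Theorem 1, part ii:**

For $Q\ge100$ and $0<\theta\le1/100$, take $\alpha_0=0$ and $\alpha_j=\{\theta(Q-1)Q^{-j}\}^{1/2}$ for $j\ge1$. Then $E_m=\theta Q^{-m}$ and $\mu$ is real analytic. Condition 1 holds with $\Lambda=1$. Since $\|\mu-\mu_m\|_\infty=O(\sqrt{E_m})$, Assumption 0 of ZY holds too.

*Step 1: AIC is efficient and BIC is not.* Put $m_*=\log t/\log Q$ and $M=\lceil Dm_*\rceil$ with $D\ge2$ fixed. By (13), both selected orders are below $M$ with probability as close to one as desired when $D$ is large.

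Write $\eta_j=\sqrt t\,P_t\varepsilon\varphi_j$ and $\chi_j=\sqrt t(\hat\alpha_j-\alpha_j)$. Apply Lemma 2 to $Y$, $\varepsilon$ and $\mu(X)$. Monotonicity of the partial sums of squares and polarization give, uniformly in $m\le M$,
$$\sum_{j\le m}\chi_j^2=\nu m+o_p(m_*),\qquad \sum_{j\le m}\eta_j^2=m+o_p(m_*),\qquad \sum_{j\le m}\eta_j\chi_j=m+o_p(m_*).$$
Hence $\max_{j\le M}(\eta_j^2+\chi_j^2)=o_p(m_*)$. Also $tL_m=tE_m+\nu m+o_p(m_*)$ for $m\le M$, and $t\inf_mL_m\sim\nu m_*$.

The Gram matrix of order $M$ differs from the identity by $O_p(M/\sqrt t)$ in Frobenius norm, and $|\mu-\mu_M|^2=O(1/t)$. Moreover,
$$\sqrt t\,\Big|\sum_{m<j\le M}\alpha_j\eta_j\Big|\le C\sqrt{tE_m}\max_{j\le M}|\eta_j|.$$
Expanding the square, we obtain uniformly in $m\le M$
$$RSS(m)-|\varepsilon|^2=tL_m-2m+o_p(tE_m+m_*). \tag{14}$$
The remainder is $o_p(tL_m)$, so AIC is asymptotically efficient. An extra term at a tie adds only $o_p(m_*/t)$ to its loss.

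For BIC, with order $\hat m>1$, (14) gives
$$\log t\le RSS(\hat m-1)-RSS(\hat m)\le(1+o_p(1))tE_{\hat m-1}+o_p(m_*).$$
So $tE_{\hat m}\ge\log t/(2Q)$ with probability tending to one, and this is trivial if $\hat m=1$. Since $\min_m(tE_m/2+\nu m)\sim\nu m_*$,
$$tL_B\ge(1-o_p(1))\nu m_*+\log t/(4Q).$$
This verifies Assumption 1 of ZY, and hence Condition 2.

*Step 2: for suitable $Q$ and $\theta$, AIC has the larger risk for infinitely many $t$.* If $P(x<|\varepsilon|\le2x)$ were $o(x^{-4}\log x)$, summing over dyadic intervals would give (3). So this probability is at least $cx_k^{-4}\log x_k$ along some $x_k\to\infty$. At $t=\lfloor x_k^2/\gamma\rfloor$, Lemma 4 gives
$$P(\Psi)\ge c_2\lambda/t,\qquad\lambda=\log t,$$
where $c_2>0$ does not depend on $Q$ or $\theta$. By (11) and Chebyshev's inequality, $P(\Psi\cap\{L_B>c_1/2\})=O(r_\lambda^2/t^2)=o(1/t)$.

Fix $Q$, and pass to a subsequence on which $\log_Q(t/\lambda)$ converges modulo one. We can then choose $\theta$ and integers $m_0\sim\lambda/\log Q$ such that $tE_{m_0}/\lambda\to Q^{-1/2}$. It follows that $tE_{m_0-j}\ge8j\lambda$ for $j\ge1$. So Lemma 1(a) gives $tE_{\hat m_\lambda}\le tE_{m_0}+2\bar W$ on $\Omega$, and
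$$t\,\mathbb EE_{\hat m_\lambda}\le C\lambda(1/\log Q+Q^{-1/2}),$$
with $C$ independent of $Q$ and $\theta$.

The order of AIC is at least that of BIC, so $L_A-L_B+E_{\hat m_\lambda}\ge0$ always. This variable is at least $c_1/2$ on $\Psi\cap\{L_B\le c_1/2\}$. Therefore
$$t\,\mathbb E(L_A-L_B)\ge\lambda\{c_1c_2/3-C(1/\log Q+Q^{-1/2})\},$$
which is positive when $Q$ is large.

*Step 3: the choice of $n_t$.* Fix one of these $t$ and let $n\to\infty$. The losses are integrable by (5). By the conditional law of large numbers and dominated convergence, the validation error of a fit with loss $L$ differs from $1+L$ by a term tending to zero in mean. By (7) and truncation, $\operatorname{avg}L\to\mathbb EL$ in mean. So at this fixed $t$, $CV_a$ selects BIC with probability tending to one. Letting $n_t$ move through these values of $t$ slowly enough preserves this conclusion and gives (2). ∎

**Proof of Theorem 2:**

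Here $r_\lambda/t\asymp(\lambda/t)^{2s/(2s+1)}$ and $T(x)\asymp x^{1-p/2}$. Put $\rho=r_{\log t}/t$ and $\pi_t=t^{1-p/2}$.

By (11), $L_A=O_p(r_2/t)=o_p(\rho)$. By (13) and $L_B\ge E_{\hat m_{\log t}}$, the ratio $L_B/\rho$ is bounded away from zero in probability. Hence $L_B/L_A\to\infty$, and $CV_v$ is consistent by Theorem 1. By (11) and (12),
$$\mathbb EL_A=O(r_2/t+\pi_t),\qquad \mathbb EL_B=O(\rho)+o(\pi_t). \tag{15}$$

If $p\ge p_s$, then $\pi_t=O(r_2/t)=o(\rho)$. Lemma 3, with $F$ the whole space, proves part i.

Let $p<p_s$. If $N/t^{p/2}\to0$, then with probability tending to one every training set has $H\le2c_0$. Lemma 3 with this $F$ gives consistency.

For the converse, note that $\rho=o(\pi_t)$ and $1/n_v=o(\pi_t)$. By Lemma 4 and (15), $P(\Psi)\asymp\pi_t$, and so $\mathbb EL_A\asymp\pi_t$. Let $e_A,e_B$ be the errors of the two fits. By (6) and (15), both $P_ve_B^2$ and $|P_v\varepsilon(e_A-e_B)|$ have mean $o(\pi_t)$. On $\Psi$, (5) bounds $L_A$ and $\hat m_2/t$, so
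$$\mathbb E(|P_ve_A^2-L_A|1_\Psi)\le C\sqrt{t/n_v}\,P(\Psi)=o(\pi_t).$$
Therefore the average validation error of AIC minus that of BIC is at least
$$c_1\operatorname{avg}1_\Psi-o_p(\pi_t).$$

By (7), the variance of $\operatorname{avg}1_\Psi$ divided by its squared mean is at most $Ct^{p/2}/N$. If this tends to zero, Chebyshev's inequality shows that BIC is selected with probability tending to one. If it is bounded along a subsequence, the Paley–Zygmund inequality shows that BIC is selected there with probability bounded away from zero. ∎

**Proof of Theorem 3:**

All design matrices have full column rank almost surely. Put $u=n/t$, so that $u\to\infty$ and $\log u=o(\log t)$.

Let $f$ be a trigonometric polynomial of degree at most $k$, and let $x_0,\dots,x_{2k}$ have mutual distances at least $d$ on the circle $\mathbb R/\mathbb Z$. Then
$$\|f\|_\infty\le(2k+1)\{e/(2kd)\}^{2k}\max_i|f(x_i)|. \tag{16}$$
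Indeed, the distances from $x_i$ to the other points are at least $d,d,2d,2d,\dots$. So the denominators in the trigonometric Lagrange formula satisfy
$$\prod_{j\ne i}|\sin\pi(x_i-x_j)|\ge(2d)^{2k}(k!)^2\ge(2kd/e)^{2k}.$$

*BIC on every training set.* With probability tending to one, $\sum_{i\le n}e^{\varepsilon_i^2/4}\le2n$. By Jensen's inequality, every training set then has $|Y|^2\le Ct\log u$. So BIC always selects an order at most $k=\lceil Ct\log u/\log t\rceil=o(t)$.

Divide the circle into $M=\lceil6ku^2\rceil$ equal cells. A training set without $2k+1$ points at mutual distances at least $1/M$ is covered by $6k$ cells, as one sees from a maximal separated subset. The probability that some $6k$ cells contain $t$ observations is at most
$$\binom M{6k}\binom nt\Big(\frac{6k}M\Big)^t\le(2eu^2)^{6k}(e/u)^t\to0.$$
Least squares fitted values are bounded by $|Y|$. By (16), every BIC fit therefore has sup-norm at most $Ct^2(Cu^2)^{2k}=u^{o(t)}$. Hence the average validation error of BIC is at most $u^{o(t)}$.

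*AIC on one training set.* Scan the design points from left to right, alternately waiting for a response above $11$ and for one below $-11$. Given the design, each trial succeeds with probability at least $c>0$, because $\mu$ is bounded. With probability tending to one, we collect $t$ points among the first $Ct$, and they lie in $[0,h]$ with $h=2C/u$. Take them as a training set, and let $f$ be its AIC fit.

Comparison with the saturated model gives $RSS\le2t$. So at most $t/50$ residuals exceed 10 in absolute value. At the other points, $|f|\ge1$ and $f$ has the sign of the response. Thus $f$ has at least $J=\lceil0.9t\rceil$ zeros in $[0,h]$. Its degree is at most $t/2$, so the interpolation remainder formula and Bernstein's derivative inequality give
$$1\le\|f^{(J)}\|_\infty h^J/J!\le(\pi th)^J\|f\|_\infty/J!.$$
Hence $\|f\|_\infty\ge c^tu^{0.9t}$.

Divide $[0,1)$ into $16t$ equal cells, and keep every second cell in $[1/2,1)$. Each of these $4t$ cells is empty with probability at most $e^{-u/16}$. So at least $t+2$ of them are occupied with probability tending to one. The points in them are validation points, and points in different cells are at least $1/(16t)$ apart. By (16), $|f|\ge c^tu^{0.9t}$ at one of them, with a smaller $c$.

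The responses are negligible on this scale. This one splitting therefore contributes at least
$$\binom nt^{-1}n^{-1}c^tu^{1.8t}\ge u^{t/2}$$
to the average error of AIC for large $n$. This proves part i.

*Part ii.* Let $\Pi_m$ be the empirical projection onto $\mathcal F_m$, and let $Z=\varepsilon+\mu-\mu_{m_0}$. For $m\ge m_0$ we have $RSS(m)=|Z|^2-|\Pi_mZ|^2$. The variables $|\Pi_m\varepsilon|^2$ are partial sums of independent $\chi_1^2$ variables, so they are at most $\frac54m+O_p(1)$ uniformly in $m$.

Take $m_0$ to attain $r_\lambda$. If $\hat m_\lambda\ge m_0$, then
$$\lambda(\hat m_\lambda-m_0)\le|\Pi_{\hat m_\lambda}Z|^2\le\tfrac32\hat m_\lambda+O_p(r_\lambda).$$
Thus (13) holds for least squares as well, and $tL_B/r_{\log t}$ is bounded away from zero in probability.

Next take $m_0=\lceil Dr_2\rceil$, which exceeds $\hat m_2$ with probability close to one when $D$ is large. We have $RSS(m_0)\le|Z|^2$ and $|\Pi_{m_0}Z|^2=O_p(r_2)$. The argument for the left side of (10) then gives $tL_A=O_p(r_2)$. Hence $L_B/L_A\to\infty$.

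By (6), on one splitting the validation error of BIC exceeds that of AIC by $(1+o_p(1))L_B$. The expected fraction of votes for BIC therefore tends to zero. ∎

## References

[1] Arlot, S., Celisse, A., 2010. A survey of cross-validation procedures for model selection. *Statistics Surveys* 4, 40-79.

[2] Baraud, Y., 2000. Model selection for regression on a fixed design. *Probability Theory and Related Fields* 117, 467-493.

[3] Celisse, A., 2014. Optimal cross-validation in density estimation with the $L^2$-loss. *The Annals of Statistics* 42, 1879-1910.

[4] Cohen, A., Davenport, M.A., Leviatan, D., 2013. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13, 819-834.

[5] Györfi, L., Kohler, M., Krzyżak, A., Walk, H., 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

[6] Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* 19, 293-325.

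[7] Klein, T., Rio, E., 2005. Concentration around the mean for maxima of empirical processes. *The Annals of Probability* 33, 1060-1077.

[8] Lei, J., 2025. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

[9] Shao, J., 1993. Linear model selection by cross-validation. *Journal of the American Statistical Association* 88, 486-494.

[10] Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389-434.

[11] Xu, X., Zheng, D., Yang, Y., 2026. Cross-validation inference for comparing procedures with similar predictive performance. arXiv:2612.26897.

[12] Yang, Y., 2007. Consistency of cross validation for comparing regression procedures. *The Annals of Statistics* 35, 2450-2473.

[13] Zhang, J., Ding, J., Yang, Y., 2023. Targeted cross-validation. *Bernoulli* 29, 377-402.

[14] Zhang, P., 1993. Model selection via multifold cross validation. *The Annals of Statistics* 21, 299-313.

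[15] Zhang, Y., Yang, Y., 2015. Cross-validation for selecting a model selection procedure. *Journal of Econometrics* 187, 95-112.
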